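\documentclass[letterpaper,10pt,conference]{ieeeconf}
\IEEEoverridecommandlockouts
\let\proof\relax
\let\endproof\relax
\let\labelindent\relax
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\zz}{\mathbb{Z}}

\title{\LARGE \bf A Finite Dec-POMDP That No Recurrent Network of Fixed Size Can Solve, Even with Infinite Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cooperative agents under partial observability commonly compress their histories into a recurrent embedding in $\rr^d$. Counting bits places no limit on this approach, since one real coordinate can hold an entire history. We prove that it can fail nonetheless. For every $\eta\in(0,1)$, we construct a finite, time-invariant, two-agent Dec-POMDP whose optimal total reward is $T$ at every horizon $T$. If either agent uses an embedding in $[0,1]^d$ with $L$-Lipschitz updates and action distributions, where $L\ge2$, then the expected total reward is $O((d\log L)^{1+\eta})$, regardless of $T$. For recurrent ReLU networks of bounded depth and width $M$, the bound is $O((d\log M)^{1+\eta})$, and for LSTMs it is polynomial in the network size. These two bounds allow arbitrary real weights and exact arithmetic. In the same model, one hard-attention lookup per agent and step attains the optimum. When the dynamics may vary with time and the alphabets are bounded, we also show that the worst-case value of $d\log L$ needed for a small constant loss per step is $\Theta(T/\log T)$.
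\end{abstract}

\section{Introduction}\label{sec:intro}
In cooperative multi-agent reinforcement learning (MARL) under partial observability, each agent must act on a private history that keeps growing. The usual remedy is to pass the history through a recurrent neural network (RNN) and to act on its hidden state, as in~\cite{qmix}. Mao, Zhang, Miehling, and Ba\c{s}ar~\cite{mao} formalized this practice through \emph{information state embeddings}. Their embeddings are injective, and count as compressions because their \emph{dimension} is fixed. They bounded the value loss in terms of prediction errors and proposed an LSTM instance. They left the analysis of that instance open, as it depends on the expressive power of RNNs.

This raises a basic question. \emph{Given a finite decentralized partially observable Markov decision process (Dec-POMDP), can recurrent networks of some fixed size earn nearly the optimal reward per step at every horizon?} The NEXP-completeness of planning~\cite{bernstein} does not answer it. That result concerns finding policies as the model grows, whereas here the model is fixed and the weights are arbitrary real numbers. Lower bounds on the number of memory bits do not answer it either, since a single neuron can maintain an unbounded stack~\cite{siegelmann}.

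We show that the answer is no. In one finite model, the optimal reward per step is $1$, while the reward per step of any recurrent network of fixed size tends to $0$. This holds even if the weights are chosen separately for each horizon and each time step, and even if the teammate has perfect recall.

The limiting resource is the amount of information that an embedding can \emph{retrieve quickly}. A network may store $n$ symbols in one coordinate, but it cannot return an arbitrary one of them within $O(\log n)$ steps. The difficulty is to make a fixed finite environment demand such retrieval. That environment can remember neither the symbols nor their addresses, so it does not know the correct answers. Our environment only compares the answers of the two agents with each other. Each agent is uncertain about the address shown to its teammate. This uncertainty ties every answer, through a long chain of queries that might have been asked, to a symbol observed long ago. A correlation inequality shows that errors do not accumulate along the chain.

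\vspace{5pt}
\noindent\textbf{Related Work.}
The framework of~\cite{mao} builds on the common information approach~\cite{nayyar} and on sufficient private information~\cite{tavafoghi}, and parallels the theory of approximate information states~\cite{ais}. Kao and Subramanian~\cite{kao} pointed out that an injective embedding does not reduce the complexity of policies, and studied non-injective ones. Guarantees for truncated histories are available under information sharing and filter stability assumptions~\cite{liu,sang}. These works give sufficient conditions for compression. On the converse side, Kutay et al.~\cite{kutay} bound from below the loss of single-agent controllers with finitely many bits. Eberhard et al.~\cite{eberhard} show that exponential moving averages can be injective, and that Lipschitz functions of fast-decaying averages are comparable to finite windows. We know of no earlier lower bound on the size of general real-valued recurrent policies in a fixed finite Dec-POMDP.

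Our proof draws on two lines of work. The first shows that recurrent models are poor at recall. Moore~\cite{moore} used the VC dimension to limit real-time analog language recognizers, and~\cite{jelassi,wen} separate finite-precision RNNs from attention. Lemmas~\ref{lem:capacity} and~\ref{lem:retrieval} below adapt this idea. In those works the recall task is prescribed, whereas we must make it arise from reward maximization in a finite-state environment. The second line shows that a small referee gains power by cross-examining two players~\cite{peterson,feige}. In particular, the device of showing two agents equal or consecutive addresses, compared by a finite automaton, comes from Bernstein et al.~\cite{bernstein}. There it verifies a fixed tiling over a fixed horizon. Here it forces the agents to provide random access to their own past observations, at all scales and indefinitely.

\vspace{5pt}
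\noindent\textbf{Contribution.}
{\bf 1)} For each $\eta\in(0,1)$, we give a finite time-invariant model in which one recurrent agent caps the total reward of the team, independently of the horizon (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). Earning a constant fraction of the optimum requires dimension $\Omega(T^{1-\eta})$ for embeddings in the unit cube with Lipschitz constants polynomial in $T$, and for ReLU networks of bounded depth and polynomial width. It requires width $T^{\Omega(1)}$ for LSTMs with unrestricted weights.
{\bf 2)} For time-varying models with bounded alphabets, we determine the worst-case size $d\log L$ of a near-optimal Lipschitz embedding to be $\Theta(T/\log T)$ (Theorem~\ref{thm:sharp}). For one agent and a fixed state space, $O(\log T)$ suffices.
{\bf 3)} We derive lower bounds for all three compression schemes tested in~\cite{mao} (Section~\ref{sec:instances}).

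\vspace{5pt}
\noindent\textbf{Notation.}
Agents are indexed by superscripts and time by subscripts, with $Y_{a:b}=(Y_a,\dots,Y_b)$. The set of distributions on $\mc{A}$ is $\Delta(\mc{A})$. Distances are measured by total variation on $\Delta(\mc{A})$ and by the sup norm on $\rr^d$. We write $\log$ for the base-two logarithm and $\ln$ for the natural one.

\section{Model and Preliminaries}\label{sec:prelim}
A Dec-POMDP has a finite state set $\mc{X}$, and finite observation and action sets $\mc{Y}^i$ and $\mc{A}^i$ for each agent $i\in\{1,\dots,N\}$. The state $X_1$ has a given distribution, and
\[
X_{t+1}\sim P_t(\cdot\mid X_t,A_t^{1:N}),\qquad Y_t^i=l_t^i(X_t).
\]
Observation noise is treated as part of the state. Agent $i$ draws $A_t^i$ from a distribution that depends on its local history $(Y_{1:t}^i,A_{1:t-1}^i)$. The team receives rewards $R_t(X_t,A_t^{1:N})\in[0,1]$, and the \emph{value} of a joint policy is $\ee\sum_{t=1}^TR_t$. The optimal value $V_T^*$ is attained by a deterministic joint policy, because any other joint policy is a mixture of these. The model is \emph{time-invariant} if $P_t$, $l_t^i$, and $R_t$ do not depend on $t$.

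We use three known results. The \emph{maximal correlation} of finite random variables $(U,V)$ is the least $\lambda\ge0$ such that
\[
|\mathrm{Cov}(f(U),g(V))|\le\lambda\sqrt{\mathrm{Var}f(U)\,\mathrm{Var}\,g(V)}
\]
for all real functions $f$ and $g$.

\begin{fact}[\cite{witsenhausen}]\label{fact:tensor}
If the pairs $(U_j,V_j)$, $j=1,\dots,m$, are independent and each has maximal correlation at most $\lambda$, then so does $(U_{1:m},V_{1:m})$.
\end{fact}

\begin{fact}[Warren's bound, in the form of~\cite{goldberg}]\label{fact:warren}
Any $m\ge d$ real polynomials of degree at most $q\ge1$ on $\rr^d$ realize at most $(8eqm/d)^d$ sign patterns in $\{-1,0,1\}^m$. In particular, for every $m\ge1$ they realize at most $(8eqm)^d$.
\end{fact}

\begin{fact}[{\cite{karpinski}; \cite[Thm.~8.14]{anthony}}]\label{fact:km}
Suppose that $h(s,x)\in\{0,1\}$ is computed from $s\in\rr^d$ and a real vector $x$ by an algorithm with at most $m$ steps, each of which is an arithmetic operation, an evaluation of $\exp$, a jump conditioned on a comparison, or an output. Then $\{h(s,\cdot):s\in\rr^d\}$ has VC dimension $O(m^2d^2)$, with an absolute constant.
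\end{fact}

\section{Recurrent Embedding}\label{sec:embedding}
We first define recurrent embeddings and bound what they can retrieve in $k$ steps. We then construct a Dec-POMDP that demands more, and analyze the resulting loss.

\subsection{Recurrent Embedding: Definition}
In this subsection we consider one agent and omit its index.

\begin{definition}[Recurrent agent]\label{def:agent}
A \emph{recurrent agent} consists of sets $\hat{\mc{S}}_t$, fixed initial values $\hat S_0$ and $A_0$, update maps $F_t:\hat{\mc{S}}_{t-1}\times\mc{A}\times\mc{Y}\to\hat{\mc{S}}_t$, and readouts $G_t:\hat{\mc{S}}_t\to\Delta(\mc{A})$. It acts by
\[
\hat S_t=F_t(\hat S_{t-1},A_{t-1},Y_t),\qquad A_t\sim G_t(\hat S_t).
\]
We distinguish three classes.
\begin{enumerate}[label=(\alph*)]
\item \emph{$(d,L)$-Lipschitz agents}, where $L\ge2$. Here $\hat{\mc{S}}_t\subseteq[0,1]^d$, and all the maps $F_t(\cdot,a,y)$ and $G_t$ are $L$-Lipschitz on their domains.
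\item \emph{$(d,J,M)$-network agents}, where $M\ge2$. Here $\hat{\mc{S}}_t=\rr^d$, and each $F_t(\cdot,a,y)$ and $G_t$ is computed by a network with $J$ layers of at most $M$ units. A unit is either a polynomial of degree at most two in the input and the units of earlier layers, or a \emph{threshold unit}, which indicates whether such a polynomial is positive. The action is a function of the threshold units of $G_t$.
\item \emph{$(d,W)$-arithmetic agents}. Here $\hat{\mc{S}}_t=\rr^d$, the readouts are deterministic, and each $F_t(\cdot,a,y)$ and $G_t$ is computed in at most $W$ steps of the kinds listed in Fact~\ref{fact:km}.
\end{enumerate}
The coefficients in (b) and the constants in (c) are arbitrary real numbers.
\end{definition}

With no restriction on $\hat{\mc{S}}_t$, every policy is a recurrent agent. Class (b) contains ReLU networks with greedy readouts, since a ReLU takes two layers and an $\arg\max$ takes one layer of comparisons. Class (c) contains LSTMs and GRUs.

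\begin{remark}\label{rem:seed}
The maps of all agents may also be drawn jointly at random, independently of the environment. An upper bound on the value that holds for every draw holds on average. Our bounds therefore allow shared randomness. They also allow $\epsilon$-greedy and softmax sampling in classes (b) and (c), by drawing the sampling noise in advance.
\end{remark}

\begin{definition}[Retrieval capacity]\label{def:capacity}
For $s\in\hat{\mc{S}}_t$ and $w\in\mc{Y}^k$, let $\rho_t(s,w)\in\Delta(\mc{A})$ be the law of $A_{t+k}$ when the agent starts from $\hat S_t=s$, draws $A_t\sim G_t(s)$, and then receives the observations $w$. Let $N_t(k)$ be the least number of maps $\nu_j:\mc{Y}^k\to\Delta(\mc{A})$ such that every $s\in\hat{\mc{S}}_t$ has an index $j$ with
\[
\|\rho_t(s,w)-\nu_j(w)\|_{\mathrm{TV}}\le\tfrac14\quad\text{for all }w\in\mc{Y}^k.
\]
The \emph{retrieval capacity} is $\kappa(k)=\max_{1\le t\le T-k}\ln N_t(k)$, with $\kappa(k)=0$ for $k\ge T$.
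\end{definition}

\begin{lemma}\label{lem:capacity}
There is a constant $c$, depending only on $|\mc{Y}|$ and $|\mc{A}|$, such that for all $k\ge1$:
\begin{enumerate}[label=(\alph*)]
\item a Lipschitz agent has $\kappa(k)\le(k+5)\,d\ln L$;
\item a network agent has $\kappa(k)\le c\,k^2dJ^2\log M$;
\item an arithmetic agent has $\kappa(k)\le c\,k^3(dW)^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Feed the same word to two copies of the agent whose states are within distance $\delta$, and couple their actions maximally. If the first $j$ actions agree, the states are then within $L^j\delta$, so the next actions differ with probability at most $L^{j+1}\delta$. The two laws of $A_{t+k}$ are thus within $\sum_{j=0}^kL^{j+1}\delta\le2L^{k+1}\delta$. Partition $[0,1]^d$ into $\lceil8L^{k+1}\rceil^d\le L^{(k+5)d}$ equal cubes. From each cube that meets $\hat{\mc{S}}_t$, choose one state $s$ and take the map $\rho_t(s,\cdot)$.

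(b) We count layer by layer, as in~\cite{bartlett}. For each $w$, the computation of $A_{t+k}$ from $s$ passes through $J'=(2k+1)J$ layers. We partition $\rr^d$ successively so that, after stage $j$, the following holds on each cell and for every $w$: the threshold units of the first $j$ layers are constant, and the other units of these layers are polynomials in $s$ of degree at most $2^j$. On such a cell the actions computed so far are fixed, and hence so are the coefficients of layer $j+1$. Over all $w$, that layer tests at most $M|\mc{Y}|^k$ polynomials of degree at most $2^{j+1}$. We split the cell according to their signs. By Fact~\ref{fact:warren}, the final number of cells is at most
\[
\big(8e\,2^{J'}M|\mc{Y}|^k\big)^{dJ'}.
\]
The map $\rho_t(s,\cdot)$ is the same for all $s$ in a cell. Taking logarithms gives the claim.

(c) Fix $t$ and $k$, and let $h(s,(w,a))$ indicate whether $A_{t+k}=a$. It is computed in $O(kW)$ steps, including the jumps that select the program for each observation and action. The finitely many real constants can be supplied as fixed extra coordinates of the input. By Fact~\ref{fact:km}, the class has VC dimension $v=O(k^2W^2d^2)$. By Sauer's lemma, it contains at most $(|\mc{Y}|^k|\mc{A}|+1)^v$ functions.
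\end{proof}

\begin{lemma}\label{lem:retrieval}
Let $Z_1,\dots,Z_m$ be independent and uniform on $\mc{A}$. Let the words $(w_1,\dots,w_m)$ in $\mc{Y}^k$ be independent of $Z_{1:m}$. If $1\le t\le T-k$, then every random state $\hat S\in\hat{\mc{S}}_t$ satisfies
\[
\frac1m\sum_{u=1}^m\ee\big[\rho_t(\hat S,w_u)(Z_u)\big]\le\frac1{|\mc{A}|}+\frac14+\sqrt{\frac{\kappa(k)}{2m}}.
\]
\end{lemma}
\begin{proof}
The left side is at most
\[
\frac14+\ee\max_{j\le N_t(k)}\frac1m\sum_{u=1}^m\nu_j(w_u)(Z_u).
\]
Condition on the words. For each $j$, the summands are independent, lie in $[0,1]$, and have mean $1/|\mc{A}|$. By Hoeffding's lemma, their centered average is sub-Gaussian with variance parameter $1/(4m)$. The maximum of $N_t(k)$ such variables has expectation at most $\sqrt{\ln N_t(k)/(2m)}$.
\end{proof}

\subsection{A Dec-POMDP That Requires Random Access}\label{sec:model}
Fix an integer $Q\ge2$. We define a two-agent model $\mc{M}_Q$. Let $\Sigma=\{0,\dots,Q-1\}\cup\{\#\}$. At time $t$, agent $i$ observes $Y_t^i=(B_t^i,D_t^i)$, consisting of an \emph{address symbol} $B_t^i\in\Sigma$ and a \emph{data symbol} $D_t^i\in\zz_7$. Its action also lies in $\zz_7$.

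Call $(a^1,a^2)\in\zz_7^2$ \emph{compatible} if $a^2-a^1\in\{1,2,4\}$. This is the incidence relation of the Fano plane. Each nonzero element of $\zz_7$ is a difference of two elements of $\{1,2,4\}$ in exactly one way. Hence each value of either agent has three compatible partners, and two distinct values of the same agent have exactly one partner in common.

\vspace{3pt}
\noindent\textbf{Observations.}
For a digit $b$, let $b^+=b+1\bmod Q$, and let $\#^+=\#$. Define the channel
\[
K(\cdot\mid b)=\tfrac14\delta_b+\tfrac14\delta_{b^+}+\tfrac12\mathrm{Unif}(\Sigma).
\]
The \emph{primitive variables} of time $t\ge1$ are a uniformly random compatible pair $(D_t^1,D_t^2)$, a uniform symbol $B_t^1\in\Sigma$, a hidden uniform \emph{lag} $\theta_t\in\{0,1\}$, and the noise used to generate $B_t^2$. Time $0$ has only $B_0^1$ and $\theta_0$, both uniform and hidden. All primitive variables are independent. We call time $t$ \emph{coupled} if $\theta_t=\theta_{t-1}$, and generate
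\[
B_t^2\sim
\begin{cases}
K(\cdot\mid B^1_{t-\theta_t})&\text{if $t$ is coupled},\\
\mathrm{Unif}(\Sigma)&\text{otherwise}.
\end{cases}
\]
Actions have no effect on observations.

\vspace{3pt}
\noindent\textbf{Rewards.}
For $\ell\ge1$ and $0\le u<Q^\ell$, we say that agent $i$ \emph{reads} $(\ell,u)$ at time $t$ if the last $\ell+2$ address symbols it has observed are $\#$, the $\ell$ base-$Q$ digits of $u$ starting from the most significant, and $\#$. At time $t$ the environment runs the following tests.
\begin{enumerate}[label=(T\arabic*),start=0,leftmargin=*]
\item If agent 1 reads some $(\ell,0)$ at time $t$, then $A_t^1$ must equal $D_t^1$.
\item If both agents read the same $(\ell,u)$ at time $t$, then $(A_t^1,A_t^2)$ must be compatible.
\item If agent 1 reads some $(\ell,u-1)$ at time $t-1$ and agent 2 reads $(\ell,u)$ at time $t$, then $(A_{t-1}^1,A_t^2)$ must be compatible.
\end{enumerate}
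The reward is $R_t=1$ if no test has failed at any time up to and including $t$, and $R_t=0$ otherwise. Observations and tests continue after a failure.

\begin{proposition}\label{prop:model}
The model $\mc{M}_Q$ is a finite time-invariant Dec-POMDP, and $V_T^*=T$ for every $T$.
\end{proposition}
\begin{proof}
Test (T0) is triggered when the address symbols of agent 1 end in $\#00^*\#$. Let $\mathsf{E}$ be the set of digit pairs $(b,b)$, and let $\mathsf{I}=\{(b,b+1):0\le b\le Q-2\}$. Test (T1) is triggered when the sequence of pairs $(B_j^1,B_j^2)$, $1\le j\le t$, ends in $(\#,\#)\,\mathsf{E}\mathsf{E}^*(\#,\#)$. Test (T2) is triggered when the sequence $(B_{j-1}^1,B_j^2)$, $2\le j\le t$, ends in
\[
(\#,\#)\,\mathsf{E}^*\,\mathsf{I}\,(Q-1,0)^*\,(\#,\#).
\]
Three finite automata recognize these conditions. We take $X_t$ to consist of their states, both current observations, $\theta_t$, $A_{t-1}^1$, and a bit that records an earlier failure.

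For the value, let agent $i$ respond to reading $(\ell,u)$ at time $t$ by playing $D_{t-u}^i$ if $u<t$. In all other cases, agent 1 plays $0$ and agent 2 plays $1$. Test (T0) is passed. In (T1) and (T2), the agents either return data symbols of the same time or play the compatible pair $(0,1)$. No test ever fails.
\end{proof}

A controller that sees both observation streams needs only one symbol of memory. It can play $A_t^1=D_t^1$ and choose $A_t^2$ compatible with both $D_t^1$ and $D_{t-1}^1$. The difficulty of $\mc{M}_Q$ thus comes from decentralization.

\begin{lemma}\label{lem:groups}
Conditionally on the lags, the address and data symbols split into independent groups. Each group is a data pair $(D_t^1,D_t^2)$, a pair $(B_{t-\theta_t}^1,B_t^2)$ with $t$ coupled, or a single uniform symbol. Every pair has uniform marginals and maximal correlation at most $1/2$.
\end{lemma}
\begin{proof}
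If $t<t'$ and $t-\theta_t=t'-\theta_{t'}$, then $t'=t+1$, $\theta_t=0$, and $\theta_{t'}=1$, so $t'$ is not coupled. Thus no symbol of agent 1 is the source of two symbols of agent 2, which gives the decomposition.

The channel $K$ is the average of a doubly stochastic matrix and the uniform kernel. It therefore preserves the uniform law, and has $L^2$ norm at most $1/2$ on functions of mean zero. For a data pair, conditional expectation is a convolution on $\zz_7$, and is diagonalized by the characters. For a nontrivial character $\chi$, the difference property gives
\[
|\chi(1)+\chi(2)+\chi(4)|^2=3+\sum_{x\ne0}\chi(x)=2.
\]
The maximal correlation is hence $\sqrt2/3<1/2$.
\end{proof}

In particular, each agent sees an i.i.d.\ uniform sequence, whatever the lags are. Fact~\ref{fact:tensor} and averaging over the lags then show that the two sequences have maximal correlation at most $1/2$. The agents therefore have no nontrivial common observation. The common belief used in~\cite{mao,nayyar} is deterministic here, and can be absorbed into $F_t$ and $G_t$.

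\subsection{Recurrent Embedding: Error Analysis}
Our main result bounds the value in terms of the retrieval capacity of either agent.

\begin{theorem}\label{thm:main}
Let $\eta\in(0,1)$, and let $Q$ satisfy $8(Q+1)\le Q^{1+\eta/2}$. There is a constant $C$, depending only on $\eta$ and $Q$, with the following property. Suppose that one of the two agents in $\mc{M}_Q$ satisfies $\kappa(k)\le\sigma k^3$ for all $k\ge1$, where $\sigma\ge1$, and that the other uses an arbitrary policy. Then, for every horizon $T$,
\[
\ee\sum_{t=1}^TR_t\le C\sigma^{1+\eta}.
\]
\end{theorem}
\begin{proof}
Let $i^*$ be the restricted agent. Let $\ell$ be the least positive integer with $Q^\ell\ge64\sigma(\ell+2)^3$, and set
\[
n=Q^\ell,\qquad k=\ell+2,\qquad p=\tfrac12\big(8(Q+1)\big)^{-k}.
\]
Then $\kappa(k)\le n/64$, $n\ge2k$, and $np\le1$. Divide time into consecutive blocks of length $2n$. We will show that, conditionally on any past, each complete block contains a failed test with probability at least
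\begin{equation}\label{eq:gamma}
\gamma_0=\frac{np}{17280\,(k+1)}.
\end{equation}

\emph{Step 1: Conditioning.}
Fix a block and renumber its times as $1,\dots,2n$. Condition on all primitive variables and actions before the block. Condition also on the event that time $1$ is not coupled, which has probability $1/2$. In Steps 1--5, $\pp$ denotes the resulting law.

Under $\pp$, the primitive variables of times $2,\dots,2n$ keep their original distribution, and no symbol in the block has its source outside the block. Lemma~\ref{lem:groups} therefore holds for the symbols of the block. Each agent's actions are functions of its own observations in the block and of its own independent random numbers.

\emph{Step 2: Nodes and edges.}
A \emph{node} is a triple $(i,t,u)$ with $i\in\{1,2\}$, $0\le u<n$, and $n+u<t\le2n$. Its \emph{origin} is the time $t-u$, its \emph{window} is the set of times $\{t-k+1,\dots,t\}$, and its \emph{error} is
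\[
x(i,t,u)=\pp\big(A_t^i\ne D_{t-u}^i\mid i\text{ reads }(\ell,u)\text{ at }t\big).
\]
An \emph{edge} $e$ at time $t$ is an instance of a test, together with an event $E_e$ that triggers it. There are three types.
\begin{itemize}
\item A type 0 edge is attached to the single node $(1,t,0)$. Here $E_e$ is the event that agent 1 reads $(\ell,0)$ at $t$.
\item A type 1 edge joins $(1,t,u)$ and $(2,t,u)$. Here $E_e$ is the event that both agents read $(\ell,u)$ at $t$ and that $\theta_{t-k}=\dots=\theta_t=0$.
\item A type 2 edge joins $(1,t-1,u-1)$ and $(2,t,u)$. Here $E_e$ is the event that agent 1 reads $(\ell,u-1)$ at $t-1$, agent 2 reads $(\ell,u)$ at $t$, and $\theta_{t-k}=\dots=\theta_t=1$.
\end{itemize}
Nodes joined by an edge have the same origin. Let $v_e$ be the probability, given $E_e$, that the corresponding test (T0), (T1), or (T2) fails at time $t$.

Each $E_e$ is determined by the primitive variables of times $t-k,\dots,t$, and $t-k\ge2$. In passing from $u-1$ to $u$, each digit $b$ stays the same or becomes $b^+$, and $K$ gives each of these outcomes probability at least $1/4$. Hence edges of all three types satisfy
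\begin{equation}\label{eq:trigger}
\pp(E_e)\ge2^{-(k+1)}(Q+1)^{-k}4^{-k}=p.
\end{equation}

\emph{Step 3: Errors across an edge.}
Let $e$ have type 1 or 2, origin $\tau$, and node errors $x^1$ and $x^2$. We claim that
\begin{equation}\label{eq:edge}
v_e\ge\tfrac16(x^1+x^2)-2x^1x^2.
\end{equation}
Condition on $E_e$ and on all the lags, and call this law $\pp'$. Let $\Omega^i$ consist of all data symbols of agent $i$ in the block, and of its address symbols in the block that precede its window. The address symbols in the window are fixed. The tested action $a^i$ of agent $i$ is therefore a function of $\Omega^i$ and of that agent's random numbers.

The lags prescribed by $E_e$ pair the address symbols of the two windows exactly with each other. Conditioning on these symbols thus fixes $k$ entire groups of Lemma~\ref{lem:groups} and does not affect the others. This has two consequences. First, $\Omega^i$ is uniform, just as it is when we condition only on what agent $i$ reads. So the event $\mc{E}^i=\{a^i\ne D_\tau^i\}$ has $\pp'(\mc{E}^i)=x^i$. Second, $(\Omega^1,\Omega^2)$ has maximal correlation at most $1/2$, by Fact~\ref{fact:tensor}. Apply this to the functions $\pp'(\mc{E}^i\mid\Omega^i)$, whose variances are at most $x^i$. Since the agents randomize independently, we obtain
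\begin{align}
\pp'(\mc{E}^1\cap\mc{E}^2)&\le x^1x^2+\tfrac12\sqrt{x^1x^2}\nonumber\\
&\le x^1x^2+\tfrac14(x^1+x^2).\label{eq:both}
\end{align}

Given $\Omega^1$ and $a^1$, the symbol $D_\tau^2$ is uniform on the three partners of $D_\tau^1$. On $\mc{E}^1$, exactly two of them are incompatible with $a^1$. Hence, with probability $2x^1/3$, the event $\mc{E}^1$ occurs and $(a^1,D_\tau^2)$ is incompatible. Unless $\mc{E}^2$ also occurs, we then have $a^2=D_\tau^2$ and the test fails. Thus
\[
\pp'\big(\{\text{fail}\}\cap(\mc{E}^1\setminus\mc{E}^2)\big)\ge\tfrac23x^1-\pp'(\mc{E}^1\cap\mc{E}^2).
\]
The same holds with the agents exchanged, and the two events are disjoint. Adding the two bounds, using~\eqref{eq:both}, and averaging over the lags proves~\eqref{eq:edge}.

Call a node \emph{accurate} if its error is at most $1/24$, and an edge \emph{bad} if $v_e>1/288$. If an edge joins an accurate node to a node of error $x>1/24$, then~\eqref{eq:edge} gives $v_e\ge x/6-x/12>1/288$, so the edge is bad. A type 0 edge at an inaccurate node is also bad, because its $v_e$ equals the error of that node.

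\emph{Step 4: There are many bad edges.}
Apply Lemma~\ref{lem:retrieval} to agent $i^*$ with the state $\hat S_{2n-k}$ and the $m=n-k\ge n/2$ indices $u=k,\dots,n-1$. Take $Z_u=D^{i^*}_{2n-u}$. Let $w_u$ be the word whose address symbols spell $(\ell,u)$ and whose data symbols are $D^{i^*}_{2n-k+1:2n}$. The words are independent of the $Z_u$, since $u\ge k$. Because the agent's observations are i.i.d.,
\[
1-x(i^*,2n,u)=\ee\big[\rho_{2n-k}(\hat S_{2n-k},w_u)(Z_u)\big].
\]
The average of these numbers is therefore at most $\frac17+\frac14+\frac18=\frac{29}{56}$. The fraction of accurate nodes among the $(i^*,2n,u)$ is then at most $\frac{29}{56}\cdot\frac{24}{23}<\frac35$. So at least $2m/5\ge n/5$ of these nodes are inaccurate.

For each such node, put $\tau=2n-u$ and consider the path
\begin{multline*}
(1,\tau,0),\ (2,\tau+1,1),\ (1,\tau+1,1),\ \dots,\\
(2,2n,u),\ (1,2n,u).
\end{multline*}
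Its edges alternate between types 2 and 1, and it contains the inaccurate node. If its first node is inaccurate, the type 0 edge at that node is bad. Otherwise, some edge of the path joins an accurate node to an inaccurate one, and is bad. Different $u$ give different origins, and so different edges. There are hence at least $n/5$ bad edges.

\emph{Step 5: The probability of a failure.}
Let $\gamma$ be the probability under $\pp$ that some test fails in the block, and suppose first that $\gamma\le1/576$. For a bad edge $e$ at time $t$, let $H_e$ be the event that $E_e$ occurs, its test fails, and no test fails at the block times before $t-k$. A failure at one of those earlier times has probability at most $\gamma$, and is independent of $E_e$. By~\eqref{eq:trigger},
\[
\pp(H_e)\ge\pp(E_e)(v_e-\gamma)\ge p/576.
\]
On $H_e$, the first failure of the block occurs at a time $\zeta$ with $\zeta\le t\le\zeta+k$. At each time, $E_e$ occurs for at most one edge of each type. So at most $3(k+1)$ of the events $H_e$ occur together, and none occurs without a failure. Therefore
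\[
3(k+1)\gamma\ge\sum_{e\text{ bad}}\pp(H_e)\ge\frac n5\cdot\frac p{576},
\]
which says that $\gamma\ge2\gamma_0$. This also holds if $\gamma>1/576$, since $np\le1$. Removing the conditioning on time $1$ being uncoupled costs a factor of two, and proves~\eqref{eq:gamma}.

\emph{Step 6: The total reward.}
No reward is earned after the first failure. By~\eqref{eq:gamma}, block $j+1$ is reached without a failure with probability at most $(1-\gamma_0)^j$. The value is thus at most
\[
\frac{2n}{\gamma_0}=69120\,(k+1)\big(8(Q+1)\big)^k.
\]
The minimality of $\ell$ gives $Q^\ell\le64Q\sigma k^3$. It follows that $k=O(\log2\sigma)$ and $Q^k=O(\sigma\log^32\sigma)$, with constants depending on $Q$. Since $8(Q+1)\le Q^{1+\eta/2}$, the value is $O(\sigma^{1+\eta/2}\log^62\sigma)=O(\sigma^{1+\eta})$.
\end{proof}

Combining Theorem~\ref{thm:main} with Lemma~\ref{lem:capacity} and Proposition~\ref{prop:model} gives the following.

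\begin{corollary}\label{cor:main}
For every $\eta\in(0,1)$, there are a finite time-invariant two-agent Dec-POMDP and a constant $C$ such that, for every $T$, we have $V_T^*=T$, while the value of a joint policy is at most
\begin{enumerate}[label=(\alph*)]
\item $C(d\log L)^{1+\eta}$, if either agent is $(d,L)$-Lipschitz;
\item $C(dJ^2\log M)^{1+\eta}$, if either agent is a $(d,J,M)$-network agent;
\item $C(dW)^{2(1+\eta)}$, if either agent is $(d,W)$-arithmetic.
\end{enumerate}
\end{corollary}

\begin{remark}
Showing past rewards to the agents does not change the corollary, because the rewards are constant until the first failure. A loss also remains if failures are not permanent. If a failed test forfeits only the current reward, then~\eqref{eq:gamma} gives a total loss of at least $\lfloor T/(2n)\rfloor\gamma_0$. For large $T$, this is $\Omega(\sigma^{-1-\eta})$ per step.
\end{remark}

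\section{Worst-Case Embedding Size}\label{sec:sharp}
By Corollary~\ref{cor:main}, a Lipschitz agent needs $d\log L=\Omega(T^{1/(1+\eta)})$ to earn a constant fraction of the optimum. Storing the raw history takes dimension $O(T)$, so the exponent cannot exceed one. For time-varying dynamics, which the model of~\cite{mao} allows, we can determine the exact order.

\begin{theorem}\label{thm:sharp}
Fix an integer $m\ge2$. The following hold for all sufficiently large $T$.
\begin{enumerate}[label=(\alph*)]
\item Every Dec-POMDP with $|\mc{Y}^i|,|\mc{A}^i|\le m$ has an optimal joint policy in which all agents are $(d,m)$-Lipschitz with $d\le C_mT/\log T$. The constant $C_m$ depends only on $m$.
\item There is a time-varying two-agent Dec-POMDP, with $12$ states and binary observations and actions, in which the value is at most $V_T^*-T/16$ whenever agent 1 is $(d,L)$-Lipschitz with $d\log L\le c_0T/\log T$. The constant $c_0>0$ is absolute.
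\end{enumerate}
\end{theorem}
\begin{proof}
(a) Take a deterministic optimal joint policy and consider one agent. Its action is a function $g(h_t)$ of its observation sequence $h_t=Y_{1:t}$. Identify observations and actions with elements of $\{0,\dots,m-1\}$, and set $g=0$ where it is undefined. Let $k=\lfloor\frac14\log_mT\rfloor$, and let $\mc{W}$ be the set of observation words of length less than $2k$. Then $|\mc{W}|\le m^{2k}\le\sqrt T$.

We compute a table of future actions at a small amplitude, and amplify it gradually before it is needed. At time $t=jk+r$, where $0\le r<k$, the embedding has four parts.
\begin{itemize}
\item The \emph{archive} has $\lfloor T/k\rfloor$ coordinates. The first $j$ hold the completed blocks of $k$ observations, each as a $k$-digit fraction in base $m$. The rest are zero.
\item The \emph{buffer} holds the last $2k$ observations, each divided by $m$, padded with zeros.
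\item The \emph{ready table} holds $g(h_{(j-1)k}w)/m$ for $w\in\mc{W}$. It is zero if $j=0$.
\item The \emph{pending table} holds $m^{r-k}g(h_{jk}w)/m$ for $w\in\mc{W}$.
\end{itemize}
The dimension is at most $T/k+2k+2\sqrt T$. Let $\hat{\mc{S}}_t$ be the set of vectors obtained in this way. The archive and the buffer determine $h_t$, so the updates are well defined. Distinct states at time $t$ are at distance at least $m^{-k}$. States with different buffers or different ready tables are at distance at least $1/m$.

Fix the next observation. If $r<k-1$, the update shifts the buffer and multiplies the pending table by $m$, so it is $m$-Lipschitz. If $r=k-1$, the buffer shifts and three other parts change. The ready table becomes $m$ times the pending table. The new archive coordinate is a $[0,1]$-valued function of the buffer, and so is $m$-Lipschitz. The entries of the new pending table lie in $[0,m^{-k}]$, and so are $1$-Lipschitz. Finally, $g(h_t)$ is determined by the buffer and the ready table, since $k+r<2k$. The readout is therefore $m$-Lipschitz.

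(b) We use the index problem. Let $n=2^k$ satisfy $T/8<n\le T/4$. During steps $1,\dots,n$, agent 1 observes independent fair bits $Z_{1:n}$. If no earlier step has been marked, the environment marks step $t$ with probability $1/(n-t+1)$. The marked step $I$ is then uniform and independent of $Z_{1:n}$. Agent 2 observes only whether the current step is marked, and the environment stores $Z_I$. At times $n+1,\dots,n+k$, agent 1 observes the previous action of agent 2. If $A^1_{n+k}=Z_I$, each of the remaining $T-n-k\ge T/2$ steps pays $1$. All other rewards are zero.

The state consists of the current observation of agent 1, the position relative to the mark (before, at, or after), and the stored bit, which is finally overwritten by the outcome. This gives $12$ states. Sending $I$ in binary shows that $V_T^*=T-n-k$.

Now fix the random numbers of agent 2. The word received by agent 1 is a function $w_I$ of $I$ alone, and $I$ is independent of $(\hat S_n,Z_{1:n})$. For small enough $c_0$, Lemma~\ref{lem:capacity}(a) gives $\kappa(k)\le n/32$. By Lemma~\ref{lem:retrieval}, the answer is correct with probability at most $\frac12+\frac14+\frac18=\frac78$. The loss is at least $(T-n-k)/8\ge T/16$.
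\end{proof}

For comparison, we record the single-agent bound that follows from the standard belief grid (see, e.g.,~\cite{lovejoy}).

\begin{proposition}\label{prop:single}
If $N=1$ and $\epsilon\in(0,1)$, then some $(d,2)$-Lipschitz agent with $d=O(|\mc{X}|\log(2|\mc{X}|T/\epsilon))$ has value at least $V_T^*-\epsilon$.
\end{proposition}
\begin{proof}
Let $q=\lceil2T^2|\mc{X}|/\epsilon\rceil$. Every belief is within $|\mc{X}|/q$, in $\ell_1$ distance, of a belief whose entries are multiples of $1/q$. The agent holds such a grid belief and plays an action that is optimal for it. It then applies Bayes' rule and rounds to the grid, choosing arbitrarily after an observation of probability zero.

For a fixed memory state, the agent's expected remaining reward is linear in the law of the true state, with coefficients in $[0,T]$. The optimal value function is a maximum of functions of this kind. Both are therefore $T$-Lipschitz in $\ell_1$. By backward induction over the grid beliefs, each of the $T$ roundings adds at most $2T|\mc{X}|/q$ to the loss. Finally, encode the at most $(q+1)^{|\mc{X}|}$ grid beliefs as vertices of a cube. Distinct vertices are at distance one, so all the maps are $1$-Lipschitz.
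\end{proof}

Adding a second agent can thus raise the required size $d\log L$ from logarithmic to almost linear in the horizon.

\section{Results for Specific Embeddings}\label{sec:instances}
We now apply Theorem~\ref{thm:main} to the schemes considered in~\cite{mao}. Throughout, the model is $\mc{M}_Q$ with $\eta$ and $Q$ as in that theorem, and \emph{success} means value at least $\delta T$ for a fixed $\delta>0$. Since $1/(1+\eta)>1-\eta$, logarithmic factors are absorbed into the bounds below.

\vspace{3pt}
\noindent\textbf{Injective embeddings.}
Number the pairs $(a,y)$ by $\iota(a,y)\in\{0,\dots,q-1\}$, where $q=|\mc{A}||\mc{Y}|$. Starting from zero, the scalar recursion
\[
\hat S_t=\big(\hat S_{t-1}+\iota(A_{t-1},Y_t)\big)/q
\]
is a contraction, and is injective on histories of each length. It only relabels histories, so it has no prediction error and supports an optimal policy. Yet by Corollary~\ref{cor:main}(a), successful readouts must have Lipschitz constant $2^{\Omega(T^{1-\eta})}$. A perfect embedding stage can therefore leave all of the difficulty to the learning stage.

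\vspace{3pt}
\noindent\textbf{Recurrent neural network embedding.}
Consider an LSTM of width $w$, followed by a ReLU head of bounded depth and width $O(w)$. With arbitrary weights, and with greedy, $\epsilon$-greedy, or softmax actions, this is an arithmetic agent with $d=2w$ and $W=O(w^2)$. Its value is $O(w^{6(1+\eta)})$ at every horizon. Suppose in addition that the actions are sampled by softmax, the initial state is zero, $w\le T$, and the weights are bounded by a polynomial in $T$. The cell state is then bounded by $T$, and after rescaling the agent is Lipschitz with $\log L=O(\log T)$. In that case success requires $w=\Omega(T^{1-\eta})$.

\vspace{3pt}
\noindent\textbf{Finite memory compression.}
A window of $w$ actions and observations has $\kappa(k)\le w\ln(|\mc{A}||\mc{Y}|)$, for any readout. Success requires $w=\Omega(T^{1-\eta})$.

\vspace{3pt}
\noindent\textbf{Principal component analysis compression.}
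An affine projection of the one-hot encoded history to $\rr^d$ has the form $\sum_{j\le t}\phi_{t,j}(A_{j-1},Y_j)$. Suppose that it is followed by a readout network as in Definition~\ref{def:agent}(b). The projection need not be recursive, so we take the whole history as the state. The history up to time $t$ enters the $k+1$ projections at times $t,\dots,t+k$ through one vector in $\rr^{(k+1)d}$. The count in Lemma~\ref{lem:capacity}(b), carried out in these variables, gives $\kappa(k)=O(k^3dJ^2\log M)$. For bounded $J$ and $M$ polynomial in $T$, success requires $d=\Omega(T^{1-\eta})$. This holds for every choice of projection.

\vspace{3pt}
\noindent\textbf{Attention.}
The optimal policy of Proposition~\ref{prop:model} has a description of constant size once the agent can attend to its history. Keep a register $u$, replace it by $Qu+b$ on a digit $b$, and reset it to zero after acting on a $\#$. We use the standard quadratic encoding of positions. Position $j\in\{0,\dots,t\}$ has key $(j,j^2)$ and value $D_j^i$, where $D_0^i$ is the default action. The query $(2(t-u),-1)$ gives the score $2j(t-u)-j^2$, which is uniquely maximized at $j=\max\{t-u,0\}$. One register and one hard-attention head per agent thus earn the full value $T$.

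\section{Concluding Remarks and Future Directions}\label{sec:conclusion}
We have exhibited a finite Dec-POMDP in which the reward per step of every recurrent network of fixed size tends to zero, although a simple policy never loses any reward. The obstruction is one of representation, so it is unaffected by the training method. An embedding may preserve the entire history and still be unable to deliver the relevant part in time.

These are worst-case results, and they do not say how often this happens in benchmark problems. Three questions remain. For a single time-invariant model, we do not know whether the order $T/\log T$ can be attained, since our alphabet grows as $\eta\to0$. For LSTMs with unrestricted weights, our bound on the width is polynomial but not nearly linear. Finally, it would be useful to identify broad classes of Dec-POMDPs, without information sharing, whose near-optimal policies have small retrieval capacity.

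\begin{thebibliography}{99}
\bibitem{qmix} T.~Rashid, M.~Samvelyan, C.~Schroeder de Witt, G.~Farquhar, J.~Foerster, and S.~Whiteson, ``QMIX: Monotonic value function factorisation for deep multi-agent reinforcement learning,'' in \emph{Proc. ICML}, 2018.
\bibitem{mao} W.~Mao, K.~Zhang, E.~Miehling, and T.~Ba\c{s}ar, ``Information state embedding in partially observable cooperative multi-agent reinforcement learning,'' in \emph{Proc. IEEE CDC}, 2020. arXiv:2004.01098.
\bibitem{bernstein} D.~S. Bernstein, R.~Givan, N.~Immerman, and S.~Zilberstein, ``The complexity of decentralized control of Markov decision processes,'' \emph{Math. Oper. Res.}, vol.~27, no.~4, 2002.
\bibitem{siegelmann} H.~T. Siegelmann and E.~D. Sontag, ``On the computational power of neural nets,'' \emph{J. Comput. Syst. Sci.}, vol.~50, no.~1, 1995.
\bibitem{nayyar} A.~Nayyar, A.~Mahajan, and D.~Teneketzis, ``Decentralized stochastic control with partial history sharing: A common information approach,'' \emph{IEEE Trans. Autom. Control}, vol.~58, no.~7, 2013.
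\bibitem{tavafoghi} H.~Tavafoghi, Y.~Ouyang, and D.~Teneketzis, ``A unified approach to dynamic decision problems with asymmetric information: Nonstrategic agents,'' \emph{IEEE Trans. Autom. Control}, vol.~67, no.~3, 2022.
\bibitem{ais} J.~Subramanian, A.~Sinha, R.~Seraj, and A.~Mahajan, ``Approximate information state for approximate planning and reinforcement learning in partially observed systems,'' \emph{J. Mach. Learn. Res.}, vol.~23, 2022.
\bibitem{kao} H.~Kao and V.~Subramanian, ``Common information based approximate state representations in multi-agent reinforcement learning,'' in \emph{Proc. AISTATS}, 2022.
\bibitem{liu} X.~Liu and K.~Zhang, ``Partially observable multi-agent RL with (quasi-)efficiency: The blessing of information sharing,'' in \emph{Proc. ICML}, 2023.
\bibitem{sang} L.~Sang and C.~Maheshwari, ``Nash approximation gap in truncated infinite-horizon partially observable Markov games,'' arXiv:2604.05131, 2026.
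\bibitem{kutay} E.~Kutay, A.~Eryilmaz, and N.~Shroff, ``Finite-memory control of POMDPs: Fundamental limits and efficient design,'' arXiv:2611.03414, 2026.
\bibitem{eberhard} O.~Eberhard, M.~Muehlebach, and C.~Vernade, ``Partially observable reinforcement learning with memory traces,'' in \emph{Proc. ICML}, 2025.
\bibitem{moore} C.~Moore, ``Dynamical recognizers: Real-time language recognition by analog computers,'' \emph{Theor. Comput. Sci.}, vol.~201, 1998.
\bibitem{jelassi} S.~Jelassi, D.~Brandfonbrener, S.~M. Kakade, and E.~Malach, ``Repeat after me: Transformers are better than state space models at copying,'' in \emph{Proc. ICML}, 2024.
\bibitem{wen} K.~Wen, X.~Dang, and K.~Lyu, ``RNNs are not transformers (yet): The key bottleneck on in-context retrieval,'' arXiv:2402.18510, 2024.
\bibitem{peterson} G.~L. Peterson and J.~H. Reif, ``Multiple-person alternation,'' in \emph{Proc. IEEE FOCS}, 1979.
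\bibitem{feige} U.~Feige and A.~Shamir, ``Multi-oracle interactive protocols with constant space verifiers,'' \emph{J. Comput. Syst. Sci.}, vol.~44, no.~2, 1992.
\bibitem{witsenhausen} H.~S. Witsenhausen, ``On sequences of pairs of dependent random variables,'' \emph{SIAM J. Appl. Math.}, vol.~28, no.~1, 1975.
\bibitem{goldberg} P.~W. Goldberg and M.~R. Jerrum, ``Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers,'' \emph{Mach. Learn.}, vol.~18, 1995.
\bibitem{karpinski} M.~Karpinski and A.~Macintyre, ``Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks,'' \emph{J. Comput. Syst. Sci.}, vol.~54, no.~1, 1997.
\bibitem{anthony} M.~Anthony and P.~L. Bartlett, \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.
\bibitem{bartlett} P.~L. Bartlett, V.~Maiorov, and R.~Meir, ``Almost linear VC-dimension bounds for piecewise polynomial networks,'' \emph{Neural Comput.}, vol.~10, no.~8, 1998.
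\bibitem{lovejoy} W.~S. Lovejoy, ``Computationally feasible bounds for partially observed Markov decision processes,'' \emph{Oper. Res.}, vol.~39, no.~1, 1991.
\end{thebibliography}

\end{document}
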